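\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Unavoidable Limit Cycles in Binary Cyclic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When players with two strategies each interact along a directed cycle, follow-the-regularized-leader (FoReL) learning is known to satisfy a Poincar\'e--Bendixson theorem. That theorem permits periodic orbits of fully mixed strategies, but does not say which games have them. We show that they are forced by one statistic of the payoffs: the expected number $\mu$ of players who would like to change their action after the fully mixed Nash equilibrium has been played once. With $N\ge3$ players, each integer of the appropriate parity strictly between $N/2$ and $\mu$ produces its own periodic orbit under every FoReL dynamics. Unless $N/2$ or $\mu$ is itself such an integer, the count is exact: some regularizers have these periodic orbits and no others. No symmetry of the game is required. For analytic regularizers and generic payoffs we also prove that there are only finitely many periodic orbits. As a consequence, the replicator dynamics has an interior limit cycle already in the five-player asymmetric pennies game, and at least of order $\sqrt N$ of them in a large random cyclic game without dominant strategies.
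\end{abstract}

\section{Introduction}

Learning in games often fails to reach an equilibrium. Follow-the-regularized-leader (FoReL) dynamics, which include the replicator dynamics, are recurrent in zero-sum games with an interior equilibrium~\cite{MPP} and can be chaotic in Rock-Paper-Scissors~\cite{SAF}. Czechowski and Piliouras~\cite{CP} found a setting in which the interaction graph limits what can happen. If every player has two strategies and responds only to the preceding player on a cycle, then a limit set in the interior of the strategy space is an equilibrium, a periodic orbit, or a union of equilibria and connecting orbits.

Their theorem lists the possibilities without deciding between them. The interior periodic orbits exhibited in~\cite{CP} form a continuum, which a symmetric four-player game inherits from two-player Matching Pennies. In their other cyclic example the simulated trajectories approach the boundary. One could therefore suspect that interior cycling is an accident of symmetry. This leads us to ask:
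\begin{itemize}
\item Which binary cyclic games have interior periodic orbits that survive perturbation of the payoffs?
\item When is such an orbit forced by the game, and when can the players remove it by changing their regularizers?
\item How many periodic orbits must there be?
\end{itemize}

\paragraph{Our approach and results.}
Call a player \emph{dissatisfied} in a pure profile if switching would raise their payoff. Periodic orbits are possible only if nobody has a dominant strategy. The number of dissatisfied players then has the same parity in all pure profiles, and we call integers of that parity \emph{admissible}. The expected number of dissatisfied players is $N/2$ under uniform play. Let $\mu$ be its value under the fully mixed Nash equilibrium.

Along a periodic orbit, the number of players moving towards their equilibrium strategy is an admissible constant, the \emph{level} of the orbit. For $N\ge3$ we classify the admissible integers $k$ as follows.
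\begin{enumerate}
\item If $k\le1$ or $k\ge N-1$, no FoReL dynamics has a periodic orbit of level $k$.
\item If $k$ is strictly between $N/2$ and $\mu$, every FoReL dynamics has one.
\item Every other level $k\notin\{N/2,\mu\}$ is absent for some regularizers, and carries arbitrarily many periodic orbits for others.
\end{enumerate}
Moreover, if neither $N/2$ nor $\mu$ is admissible, the least number of periodic orbits over all FoReL dynamics \emph{equals} the number of admissible integers between them.

In Section~\ref{sec:main} we cut the cycle open and study oscillations that return with a time lag after passing through all $N$ players. There is exactly one of each amplitude, and it is a periodic orbit precisely when its lag is a whole number of periods. The problem thus reduces to one scalar function of the amplitude, whose limits at the two ends are $N/2$ and $\mu$ (Theorem~\ref{thm:main}). We then exclude the extreme levels and prove finiteness for analytic regularizers (Theorems~\ref{thm:extreme} and~\ref{thm:finite}). Section~\ref{sec:sharp} constructs regularizers with a prescribed list of periodic orbits. Section~\ref{sec:examples} gives examples, including an interior limit cycle in the five-player game simulated in~\cite{CP}.

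\paragraph{Related work.}
Cycles on the boundary of the strategy space have been analyzed for three-player cyclic games~\cite{GH,KLPT}, and recently for general games~\cite{BP}. Our orbits lie in the interior.

The results of~\cite{CP} rest on the theory of monotone cyclic feedback systems of Mallet-Paret and Smith~\cite{MS}. We borrow from it the technique of counting sign changes. The simple shape of periodic solutions, Lemma~\ref{lem:unique}(a), is also known from that theory~\cite{MS,MSe}, and we include a short proof. The existence theorem of Gedeon and Mischaikow~\cite{GM} concerns dissipative systems, and Fiedler's global Hopf theorem~\cite{F} requires nonzero self-feedback. FoReL in a cyclic game preserves volume and has no self-feedback, so neither applies.

If all players are identical, a rotating wave solves a scalar delay equation. The closest precedents of our method come from that setting. They are the symmetric solutions of Kaplan and Yorke~\cite{KY}, Nussbaum's study of the range of periods~\cite{Nu}, which is the counterpart of our existence statement, and the use of period functions for rings of identical units~\cite{GK}. L\'opez-Nieto~\cite{LN1,LN2} showed that periodic solutions on a branch of a monotone delay equation have nested planar projections, even for different delays, and are parametrized by amplitude. Lemma~\ref{lem:unique}(b) is an analogue for rings of arbitrary, unequal players, where no scalar delay equation is available. To our knowledge, the criterion in terms of $\mu$ and its sharpness are new.

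\section{Preliminaries}

\subsection{Binary cyclic games and FoReL}

There are $N\ge3$ players, indexed modulo $N$. Player $i$ plays $\alpha_0$ with probability $x_i$ and $\alpha_1$ otherwise, and the payoff $u_i$ depends only on the strategies of $i$ and $i-1$. As in~\cite{CP}, a \emph{regularizer} is a function $h_i\in C^0([0,1])\cap C^2((0,1))$ with $h_i''>0$, $h_i'(0+)=-\infty$ and $h_i'(1-)=\infty$. The FoReL dynamics on $\R^N$ is
\begin{equation}\label{eq:forel}
\dot z_i=u_i(\alpha_0;x_{i-1})-u_i(\alpha_1;x_{i-1}),\qquad x_i=Q_i(z_i),\qquad Q_i=(h_i')^{-1}.
\end{equation}
Negative entropy gives the replicator dynamics. A \emph{periodic orbit} always means a nonconstant periodic orbit of~\eqref{eq:forel}, so it consists of fully mixed profiles. A \emph{limit cycle} is an isolated periodic orbit.

If player $i$ has a strategy that is never worse than the other, then $z_i$ is monotone. On a periodic solution $z_i$ is then constant, so $z_{i+1}$ is affine in time and hence constant, and so on. Such games have no periodic orbits. We call the remaining games \emph{undominated}. For them,
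\[
\dot z_i=\beta_i(x_{i-1}-p_{i-1}),\qquad \beta_i\ne0,
\]
where $p\in(0,1)^N$ is the unique fully mixed Nash equilibrium.

\subsection{Dissatisfied players and levels}

Put $s_i=\sgn\beta_i$ and $\eps=s_1\cdots s_N$. In a pure profile, player $i$ is dissatisfied iff $s_i(2x_{i-1}-1)(2x_i-1)=-1$. Multiplying over $i$, we see that the number $k$ of dissatisfied players satisfies $(-1)^k=\eps$. Integers with this property are \emph{admissible}, and each admissible $k\in[0,N]$ occurs in some pure profile. The expected number of dissatisfied players under a mixed profile is
\begin{equation}\label{eq:U}
U(x)=\frac N2-\frac12\sum_{i=1}^N s_i(2x_{i-1}-1)(2x_i-1),\qquad\text{and we set } \mu=U(p).
\end{equation}

\begin{defn}
A periodic orbit has \emph{level} $k$ if, at all but finitely many times in each period, exactly $k$ players satisfy $(x_i-p_i)\dot x_i<0$. Its \emph{amplitude} is $(\max z_0-\min z_0)/|\beta_0|$.
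\end{defn}

\subsection{Chains and waves}

Define signs $\eps_i$, $i\in\Z$, by $\eps_0=1$ and $\eps_i=s_i\eps_{i-1}$. Let
\begin{equation}\label{eq:change}
w_i=\eps_i\frac{z_i-h_i'(p_i)}{|\beta_i|},\qquad
f_i(w)=\eps_i\Big(Q_i\big(h_i'(p_i)+\eps_i|\beta_i|w\big)-p_i\Big).
\end{equation}
Solutions of~\eqref{eq:forel} correspond exactly to those solutions of the \emph{chain}
\begin{equation}\label{eq:chain}
\dot w_{i+1}=f_i(w_i),\qquad i\in\Z,
\end{equation}
that satisfy $w_{i+N}=\eps w_i$. The sign of $(x_i-p_i)\dot x_i$ is that of $w_iw_{i-1}$.

The functions $f_i$ are $C^1$, with $f_i'>0$, $f_i(0)=0$ and $f_{i+N}(w)=\eps f_i(\eps w)$. The range of $f_i$ is $(-q_i,1-q_i)$, where $2q_i-1=\eps_i(2p_i-1)$. In this notation
\begin{equation}\label{eq:mu}
\mu=\sum_{i=0}^{N-1}(q_i+q_{i+1}-2q_iq_{i+1}).
\end{equation}
With $\phi(y)=\min(y,1)$, there is a constant $K$ such that
\begin{equation}\label{eq:K}
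K^{-1}\phi(|w|)\le|f_i(w)|\le K\phi(|w|)\qquad\text{for all } i,w.
\end{equation}
We write $X\asymp Y$ if $X/Y$ lies between positive constants depending only on $K$ and $N$.

A continuous, nonconstant function on a circle is \emph{unimodal} if it is nondecreasing on one arc and nonincreasing on the complementary arc.

\begin{defn}
A \emph{wave} of period $T$ is a $T$-periodic solution of~\eqref{eq:chain} such that each $w_i$ is unimodal on $\R/T\Z$ and, for some lag $\tau\in\R$,
\begin{equation}\label{eq:twist}
w_{i+N}(t)=\eps w_i(t-\tau)\qquad\text{for all } i,t.
\end{equation}
We put $M_i=\max w_i-\min w_i$ and call $M_0$ the amplitude of the wave.
\end{defn}

\section{Periodic orbits of cyclic games}\label{sec:main}

Our main theorem describes all periodic orbits by a function of one variable.

\begin{theorem}\label{thm:main}
For every undominated binary cyclic game and every choice of regularizers there is a continuous function $\kappa:(0,\infty)\to(0,N)$ with
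\[
\lim_{A\to0}\kappa(A)=\frac N2,\qquad \lim_{A\to\infty}\kappa(A)=\mu,
\]
such that a periodic orbit of amplitude $A$ exists iff $\kappa(A)$ is an admissible integer. That orbit is then unique and has level $\kappa(A)$. In particular, every admissible integer strictly between $N/2$ and $\mu$ is the level of a periodic orbit.
\end{theorem}

We prepare the proof with five lemmas. The first describes how an oscillation is passed along the chain.

\begin{lemma}\label{lem:size}
Let $(w_i)_{i\ge0}$ be $T$-periodic functions satisfying~\eqref{eq:chain}, with $w_0$ unimodal, and let $M_i=\max w_i-\min w_i$.
\begin{enumerate}
\item[(a)] For $i\ge1$, $w_i$ is unimodal and has exactly two zeros per period, both simple.
\item[(b)] For $i\ge0$, $|\dot w_{i+1}|\le K\phi(M_i)$, and so $M_{i+1}\le KT\phi(M_i)$.
\item[(c)] For $i\ge2$, $M_{i+1}\ge cT\phi(M_i)$ with $c=c(K)>0$. If $w_0$ is $(\Lambda M_0/T)$-Lipschitz, this holds for all $i\ge0$ with a constant $c(K,\Lambda)>0$.
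\end{enumerate}
Consequently, every wave of amplitude $A$ satisfies
\begin{equation}\label{eq:apriori}
M_i\asymp A,\qquad T\asymp\max(1,A).
\end{equation}
\end{lemma}

\begin{proof}
Each $f_i(w_i)$ has mean zero, so a nonconstant $w_i$ takes both signs. If $w_i$ is unimodal, then $w_{i+1}$ strictly increases on the arc $\{w_i>0\}$, strictly decreases on the arc $\{w_i<0\}$, and takes an extreme value elsewhere. Since $w_{i+1}$ takes both signs, (a) follows by induction. Part (b) follows from $|w_i|\le M_i$.

For (c), suppose first that all slopes of $w_i$ are at least $-\Lambda M_i/T$, or that all are at most $\Lambda M_i/T$. Then $w_i$ spends time at least $T/(4\Lambda)$ in each of the top and bottom quarters of its range. In one of these quarters $|w_i|\ge M_i/4$. Hence
\begin{equation}\label{eq:onesided}
M_{i+1}=\frac12\int_0^T|f_i(w_i)|\,dt\ge\frac{T\phi(M_i)}{32K\Lambda}.
\end{equation}
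By (b), $w_{i+1}$ is then $(32K^2\Lambda M_{i+1}/T)$-Lipschitz. This settles $i=0,1$ when $w_0$ is Lipschitz.

Now let $i\ge2$. The derivative $\dot w_{i-1}=f_{i-2}(w_{i-2})$ is unimodal. So $w_{i-1}$ is convex on an arc containing a minimum point, and concave on the complementary arc, which contains a maximum point. Say the convex arc is the longer one; the other case is symmetric. It contains an interval of length $T/4$ with a minimum point at one end. Let $-\ell<0$ be the minimum value. If $w_{i-1}$ reaches $-\ell/2$ at distance $t_1$ from that end, then by convexity it is at least $\ell/2$ beyond distance $3t_1$. Thus $|w_{i-1}|\ge\ell/2$ on at least a third of the interval, and $M_i\ge T\phi(\ell)/(48K)$. Therefore
\[
\dot w_i\ge-K\phi(\ell)\ge-48K^2M_i/T,
\]
and~\eqref{eq:onesided} applies with $\Lambda=48K^2$.

For a wave we obtain $M_{i+1}\asymp T\phi(M_i)$ for all $i$, and $M_{i+N}=M_i$. Choosing $M_{i+1}$ smallest gives $cT\le\max(1,\min_jM_j)$. Choosing it largest gives $KT\ge\max(1,\max_jM_j)$. So $T\asymp\max(1,M_i)$ for every $i$, and then $M_{i+1}\asymp M_i$.
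\end{proof}

We need to compare waves with different periods and lags. Their difference does not solve a closed cyclic system, so the discrete Lyapunov function of~\cite{MS} does not apply directly. Instead we average the classical Budan--Fourier count over all relative phases.

\begin{lemma}\label{lem:zeros}
Let $G$ be a circle or a two-dimensional torus, with a flow $P\mapsto P+t\omega$. Let $D_i$ and $c_i$, $i\in\Z$, be continuous functions on $G$, with the $c_i$ positive and uniformly bounded. Assume that $\dot D_{i+1}=c_iD_i$ along the flow, and that $D_{i+N}(P)=\eps D_i(P-\theta)$ for a fixed $\theta\in G$. Then either all $D_i$ vanish on a common flow line, or no two consecutive $D_i$ have a common zero.
\end{lemma}

\begin{proof}
Let $Y_i$ be the closed set on which all $D_j$ with $j\le i$ vanish. Gronwall's inequality for $\sup_{j\le i}|D_j|$ shows that $Y_i$ is invariant. Also $Y_{i+1}\subset Y_i$ and $Y_{i+N}=Y_i+\theta$. If one $Y_i$ is nonempty, then so is their intersection, and the first alternative holds.

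Otherwise, by compactness, there is $n_0$ such that no $n_0$ consecutive $D_i$ have a common zero. On a flow line, define the multiplicity of $D_i$ at $t_0$ as the least $n\ge0$ with $D_{i-n}(t_0)\ne0$. By repeated integration, $D_i(t)$ is asymptotic to a positive multiple of $D_{i-n}(t_0)(t-t_0)^n$ as $t\to t_0$. So the zeros are isolated on each line and form a null set in $G$.

Fix $\ell>0$. Let $Z_i(P)$ count, with multiplicity, the zeros of $t\mapsto D_i(P+t\omega)$ in $[0,\ell]$. This function is bounded. Indeed, on any segment of a fixed small length one of $D_i,\dots,D_{i-n_0+1}$ has no zero, and Rolle's theorem applies. Let $\chi_i$ be the indicator of $\{D_iD_{i-1}<0\}$, and put
\[
e_i(P)=Z_{i-1}(P)-Z_i(P)+\chi_i(P)-\chi_i(P+\ell\omega).
\]
When there are no zeros at the endpoints, $e_i(P)$ is a sum of contributions from the zeros of $D_iD_{i-1}$. At a zero of $D_i$, the multiplicity of $D_{i-1}$ is smaller by one and $\chi_i$ drops from $1$ to $0$, so the contribution is $0$. At a zero of $D_{i-1}$ alone, the contribution is at least $1-1=0$. Hence $e_i\ge0$ almost everywhere. Translation invariance of Lebesgue measure gives $\int_G(e_{i+1}+\dots+e_{i+N})=0$. Therefore every $e_i$ vanishes almost everywhere, for every $\ell$.

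Suppose that two consecutive functions vanish at $P_0$. Choose $j$ and $n\ge2$ such that $D_{j+1},\dots,D_{j+n}$ vanish at $P_0$, while $D_j$ and $D_{j+n+1}$ do not. As the flow passes $P_0$, each of $\chi_{j+1},\dots,\chi_{j+n}$ drops from $1$ to $0$. On a short segment centered at $P_0$, and on all nearby segments of the same length, we have $Z_j=Z_{j+n+1}=0$. Thus $e_{j+1}+\dots+e_{j+n+1}\ge n-1>0$ on an open set, a contradiction.
\end{proof}

The difference of two bounded solutions of~\eqref{eq:chain} satisfies $\dot D_{i+1}=c_iD_i$, where $c_i>0$ is an average of $f_i'$. This is how the lemma will be used.

\begin{lemma}\label{lem:unique}
(a) Every periodic orbit of~\eqref{eq:forel} gives a wave with lag $0$. (b) Two waves of equal amplitude are time translates of each other.
\end{lemma}

\begin{proof}
(a) Let $T$ be the least period. Apply Lemma~\ref{lem:zeros} on $\R/T\Z$ to $D=w$ and to $D=w(\cdot+s)-w$ for $0<s<T$. It shows that all zeros of $w_{i-1}$ are simple and that the closed curve $(w_i,w_{i-1})$ is simple. This curve consists alternately of graphs in the upper half-plane, traversed rightwards, and graphs in the lower half-plane, traversed leftwards.

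Let $m_1,m_1',m_2,m_2',\dots$ be the successive local minima and maxima of $w_i$, starting from a global minimum. Suppose $m_2>m_1$. The second upper arc starts beneath the first and cannot meet it, so $m_2'<m_1'$. The same argument for the lower arcs gives $m_3>m_2$. By induction the minima increase forever, contradicting periodicity. So $m_2=m_1$. The curve closes after two arcs, and $w_i$ is unimodal.

(b) Let $w,\tilde w$ be the two waves. Apply Lemma~\ref{lem:zeros} to $D_i(t,\tilde t)=w_i(t)-\tilde w_i(\tilde t)$ on $\R/T\Z\times\R/\tilde T\Z$, with $\omega=(1,1)$ and $\theta=(\tau,\tilde\tau)$. If the waves are not translates, the curves $(w_0,w_{-1})$ and $(\tilde w_0,\tilde w_{-1})$ are disjoint. Their upper halves are graphs of continuous nonnegative functions over the ranges $I,\tilde I$ of $w_0,\tilde w_0$, and these functions vanish at the endpoints. The two ranges contain $0$ and have equal length. So the difference of the two functions is nonnegative at one end of $I\cap\tilde I$ and nonpositive at the other. The graphs meet, a contradiction.
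\end{proof}

\begin{lemma}\label{lem:exist}
For every $A>0$ there is a wave of amplitude $A$.
\end{lemma}

\begin{proof}
Let $L=\max(2,K/c(K))$. Let $\mathcal C$ be the set of nonnegative $L$-Lipschitz functions $v$ on $[0,1]$ with $v(0)=v(1)=0$ and $\int v\ge1/L$. It is nonempty, convex and compact in $C^0([0,1])$. For $v\in\mathcal C$, the function
\[
\bar v(s)=\min\Big(\max_{[0,s]}v,\ \max_{[s,1]}v\Big)\Big/\max v
\]
is unimodal and $L^2$-Lipschitz, has range $[0,1]$, and depends continuously on $v$.

Given $v$ and $T>0$, let $w_0(Ts)=A\bar v(s)+\text{const}$, and let $w_{i+1}$ be a primitive of $f_i(w_i)$. At each step choose the additive constant so that $f_i(w_i)$ has mean zero. Since $f_i$ is strictly increasing and takes both signs, this constant exists, is unique, and depends continuously on the data. All the $w_i$ are then $T$-periodic. By Lemma~\ref{lem:size}(a), $\eps w_N$ has a unique minimum point $t_0$ modulo $T$. Define
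\[
v^\sharp(s)=\eps\big(w_N(t_0+Ts)-w_N(t_0)\big)/M_N .
\]
This depends continuously on $(v,T)$. It is $L$-Lipschitz by Lemma~\ref{lem:size}(b),(c) with $i=N-1\ge2$. Its maximum is $1$, so $\int v^\sharp\ge1/L$ and $v^\sharp\in\mathcal C$.

We always have $M_N\le KT$. Let $c'=c(K,L^2)$. If $c'T\ge1$, then Lemma~\ref{lem:size}(c) shows that $\phi(M_i)$ is nondecreasing, and so $M_N\ge c'T\phi(A)$. Hence there are $0<T_-<T_+$ such that, for all $v$, $M_N<A$ at $T=T_-$ and $M_N>A$ at $T=T_+$. Let $T^\sharp$ be the point of $[T_-,T_+]$ nearest to $T+A-M_N$.

By Schauder's theorem, $(v,T)\mapsto(v^\sharp,T^\sharp)$ has a fixed point in $\mathcal C\times[T_-,T_+]$. There $T\ne T_\pm$, so $M_N=A$. Also $v=v^\sharp$ is unimodal with maximum $1$, so $\bar v=v$. Thus $\eps w_N(t_0+\cdot)$ and $w_0$ differ by a constant. The constant is zero, because $f_0$ has mean zero along both. Extending $w_0,\dots,w_{N-1}$ by~\eqref{eq:twist} with $\tau=t_0$ gives the wave.
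\end{proof}

By Lemma~\ref{lem:size}(a), each coordinate $w_i$ of a wave has one upward zero $a_i$ and one downward zero $b_i$ per period. We choose their representatives in $\R$ so that
\begin{equation}\label{eq:interlace}
a_{i-1}<a_i<b_{i-1}<b_i<a_{i-1}+T,
\end{equation}
and from now on we translate time so that $a_0=0$. Modulo $T$, the product $w_iw_{i-1}$ is negative exactly on $(a_{i-1},a_i)\cup(b_{i-1},b_i)$. For the wave of amplitude $A$ define
\begin{equation}\label{eq:kappa}
\kappa(A)=\frac1T\sum_{i=1}^N\big|\{t\in[0,T]:w_iw_{i-1}<0\}\big|=\frac{a_N+b_N-a_0-b_0}{T}\in(0,N).
\end{equation}

The last lemma treats large waves, along which play is almost always nearly pure. It shows that the actions of two neighbors at a random time become independent, with the Nash probabilities. We allow the $f_i$ to vary, for use in Section~\ref{sec:sharp}.

\begin{lemma}\label{lem:relay}
Consider a sequence of chains satisfying~\eqref{eq:K} with a common $K$, and a wave of each, with periods $T\to\infty$. Assume that
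\[
f_i(Ty)\to R\,(\one_{y>0}-q_i)\qquad\text{for all }y\ne0,
\]
for some $R>0$ and $q_i\in(0,1)$. Then $v_i(s)=w_i(Ts)/T$ converges uniformly to a function $v_i^*$ with two zeros $a_i^*,b_i^*$ per period. These zeros interlace strictly as in~\eqref{eq:interlace}, and
\begin{equation}\label{eq:relay}
\dot v^*_{i+1}=R\,(\one_{v_i^*>0}-q_i),\qquad b_i^*-a_i^*=q_i,\qquad b_i^*-a_{i+1}^*=q_iq_{i+1}.
\end{equation}
Moreover, $\kappa\to\sum_{i=0}^{N-1}(q_i+q_{i+1}-2q_iq_{i+1})$.
\end{lemma}

\begin{proof}
The $v_i$ are $K$-Lipschitz, with oscillation $\asymp1$ by~\eqref{eq:apriori}. Pass to a subsequence along which they converge to unimodal functions $v_i^*$, with $v^*_{i+N}$ a translate of $\eps v_i^*$. By monotonicity of the $f_i$, the differential equation in~\eqref{eq:relay} holds wherever $v_i^*\ne0$.

The zero set of $v_i^*$ consists of at most two arcs or points. Let $J_i$ be the union of its arcs of positive length. The differential equation gives $J_{i+1}\subset J_i$. Since $|J_{i+N}|=|J_i|$, all the $J_i$ coincide. Suppose they are nonempty. Let $s_0$ be the right endpoint of one of these arcs, and let $s_0+t_i$ be the next zero of $v_i^*$, so that $0<t_i\le1$. During the time $t_i$, the function $v_{i+1}^*$ moves away from zero at speed at least $\nu=R\min_j\min(q_j,1-q_j)$. It returns at speed at most $K$. So $t_{i+1}\ge(1+\nu/K)t_i$ for all $i$, which is impossible.

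Thus the zeros are finite in number, and the differential equation holds almost everywhere. Integrating it over a period gives $|\{v_i^*>0\}|=q_i$. So every $v_i^*$ takes both signs and has two zeros. As $v^*_{i+1}$ is piecewise linear with its extrema at the zeros of $v_i^*$, the zeros interlace strictly. Integrating over $[a^*_{i+1},b^*_{i+1}]$ gives the last identity in~\eqref{eq:relay}. These identities and $a_0^*=0$ determine the limit, so the whole sequence converges. Finally, $v_i^*v_{i+1}^*<0$ on a set of measure $q_i+q_{i+1}-2q_iq_{i+1}$, and dominated convergence gives the limit of $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:unique}(b) and~\ref{lem:exist}, formula~\eqref{eq:kappa} defines $\kappa$ on $(0,\infty)$.

\emph{Continuity.} Let $A_n\to A>0$. By~\eqref{eq:apriori} and the Arzel\`a--Ascoli theorem, every subsequence of the corresponding waves has a further subsequence converging, together with its periods, to a wave of amplitude $A$. By uniqueness, the normalized wave and its period depend continuously on $A$. The zeros are finite in number, so $\kappa$ is continuous by dominated convergence.

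\emph{Limits.} As $A\to\infty$, Lemma~\ref{lem:relay} with $R=1$ and~\eqref{eq:mu} give $\kappa\to\mu$. As $A\to0$, by~\eqref{eq:apriori} we may pass to subsequences along which $T\to T_0>0$ and $w_i(T\cdot)/A$ converges uniformly. The limit is a nonzero $1$-periodic solution of $\dot v_{i+1}=T_0f_i'(0)v_i$, and $v_N$ is a translate of $\eps v_0$. If the $n$th Fourier coefficient of $v_0$ is nonzero, then
\[
(2\pi|n|)^N=T_0^N\prod_{i=0}^{N-1}f_i'(0).
\]
So the $v_i$ are sinusoids of a single frequency, and consecutive ones differ in phase by $\pi/2$. Each product $v_iv_{i-1}$ is negative half of the time, and $\kappa\to N/2$.

\emph{Periodic orbits.} By Lemma~\ref{lem:unique}(a), the periodic orbits are exactly the waves with $\tau\in T\Z$. By~\eqref{eq:twist}, there is an integer $j$ such that
\[
(a_N,b_N)=
\begin{cases}
(a_0+\tau+jT,\ b_0+\tau+jT)&\text{if }\eps=1,\\
(b_0+\tau+jT,\ a_0+\tau+(j+1)T)&\text{if }\eps=-1.
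\end{cases}
\]
Accordingly $\kappa$ equals $2\tau/T+2j$ or $2\tau/T+2j+1$. Hence $\tau\in T\Z$ iff $\kappa$ is admissible. By~\eqref{eq:interlace}, $w_{i-1}$ and $w_{i+1}$ have opposite signs at each zero of $w_i$. On a periodic orbit the number of $i\in\{1,\dots,N\}$ with $w_iw_{i-1}<0$ is therefore the same before and after each such instant. It equals its time average $\kappa$. The final assertion is the intermediate value theorem.
\end{proof}

Next we show that the extreme levels never occur.

\begin{theorem}\label{thm:extreme}
The level of every periodic orbit lies in $[2,N-2]$. In particular, three-player binary cyclic games have no periodic orbits.
\end{theorem}

\begin{proof}
We know that $0<\kappa<N$. Negating the payoffs reverses time and replaces level $k$ by $N-k$. So it suffices to exclude an orbit $w$ of level $1$.

Call a sequence with $D_{i+N}=\eps D_i$ \emph{regular} if each zero entry lies between two entries of opposite signs. Among regular sequences, the number of sign changes per $N$ indices is locally constant. The sequence $w(t)$ is regular with one sign change, and hence so is $\dot w(t)$.

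We claim that $D=w(t)-w(s)$ is regular whenever $t\not\equiv s \pmod T$. Suppose $D_i=0$. Exchanging $t$ and $s$ if necessary, we may assume that $w_i$ is rising at $t$ and falling at $s$, with $t<s<t+T$. Then $D_{i-1}>0$. Also $[t,s]$ is a proper superlevel set of the mean-zero function $f_i(w_i)$, so $D_{i+1}=-\int_t^sf_i(w_i)<0$. This proves the claim. Letting $s\to t$, we conclude that each such $D$ has exactly one sign change.

Now take $i=2$ and $t,s$ as above. The only sign change among $D_{3-N},\dots,D_3$ is across $D_2$. Since $N\ge3$, this gives $D_0>0$. Thus, at every interior height of $w_2$, the value of $w_0$ is larger on the rising branch than on the falling one. Therefore
\[
0<\oint f_0(w_0)\,dw_2=\int_0^Tf_0(w_0)f_1(w_1)\,dt=\oint f_1(w_1)\,dw_1=0,
\]
a contradiction.
\end{proof}

For the replicator dynamics and generic payoffs, the orbits of Theorem~\ref{thm:main} are limit cycles.

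\begin{theorem}\label{thm:finite}
If the regularizers are real analytic on $(0,1)$ and $\mu$ is not an admissible integer, there are only finitely many periodic orbits.
\end{theorem}

\begin{proof}
We use two standard facts. A real analytic set of dimension at most one has an even number of half-branches at each point~\cite{Su}. A point in the closure of a semianalytic set is the limit of a continuous path in that set~\cite{Lo}.

The set $S$ of amplitudes of periodic orbits is closed in $(0,\infty)$. It is bounded, because $\kappa\to\mu$. Let $\Sigma$ be the analytic set of pairs $(y,T)\in\R^N\times(0,\infty)$ such that $y_0=0$ and the solution of the game with $(w_0,\dots,w_{N-1})(0)=y$ returns to $y$ at time $T$. Each $A\in S$ gives a point $P(A)\in\Sigma$, formed by the normalized wave and its period, and $P$ is continuous.

Consider points $(y,T)\in\Sigma$ tending to $P(A)$. Their orbits have amplitudes $A'\to A$, so their least periods tend to that of $P(A)$. Hence eventually $T$ is the least period, $\dot w_0(0)>0$, and $(y,T)=P(A')$. Thus $\Sigma$ near $P(A)$ is homeomorphic to $S$ near $A$. By the first fact, $A$ is either isolated in $S$ or interior to $S$. The non-isolated points of $S$ therefore form an open and closed subset of $(0,\infty)$. This subset is bounded, so it is empty.

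It remains to exclude accumulation at $0$. In that case~\eqref{eq:apriori} gives a point $(0,T_0)$, with $T_0>0$, in the closure of $\Sigma\cap\{y\ne0\}$. Take a path in this set tending to $(0,T_0)$. The origin is the only equilibrium, so along the path the amplitude is positive. It is also continuous and tends to $0$. Then $S$ contains an interval, a contradiction.
\end{proof}

\begin{remark}\label{rem:saddle}
For a periodic orbit of a monotone cyclic feedback system, at most two Floquet multipliers, counted with multiplicity, have any given modulus~\cite{MS}. Here the multipliers have product $1$, since~\eqref{eq:forel} is divergence free. As $N\ge3$, there are multipliers both inside and outside the unit circle. Each of our orbits therefore attracts some other trajectories but is unstable, and forward simulation should not be expected to find it.
\end{remark}

\section{From Existence to Sharpness: Designing the Regularizers}\label{sec:sharp}

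We now show that $\kappa$ can be made to follow $U$ along any path from uniform play to the Nash equilibrium. Call an admissible integer \emph{ordinary} if it differs from $N/2$ and from $\mu$.

\begin{theorem}\label{thm:design}
Fix an undominated binary cyclic game. Let $\gamma:\R\to(0,1)^N$ be smooth, with $\gamma(r)=(\frac12,\dots,\frac12)$ for $r\le1$ and $\gamma(r)=p$ for $r\ge2$. Suppose that $U\circ\gamma$ has nonzero derivative wherever its value is an ordinary integer, and let $r_1<\dots<r_n$ be those points. Then there are regularizers, smooth on $(0,1)$, with exactly $n$ periodic orbits of ordinary level. In order of increasing amplitude, their levels are $U(\gamma(r_1)),\dots,U(\gamma(r_n))$.
\end{theorem}

We first record the effect of symmetry, in the spirit of~\cite{KY,LN1}.

\begin{lemma}\label{lem:odd}
If all $f_i$ are odd, then $\kappa\equiv N/2$.
\end{lemma}

\begin{proof}
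If $w$ is a wave, then $-w$ is a wave of the same amplitude. By Lemma~\ref{lem:unique}(b), $-w(t)=w(t+T/2)$. It follows that $\hat w_i(t)=(-1)^iw_i(-t)$ is also a wave of that amplitude, with lag $-\tau-NT/2$. Passing from $w$ to $\hat w$ reverses the sign of every product in~\eqref{eq:kappa}, so $\kappa=N-\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
\emph{Step 1: the regularizers.} Define $q_i(r)$ by $2q_i(r)-1=\eps_i(2\gamma_i(r)-1)$. Choose a smooth nondecreasing function $R>0$, constant for $r\le0$ and equal to $1$ for $r\ge3$, with $R'/R\ge|q_i'|/\min(q_i,1-q_i)$ for all $i$. Then $H_i^+=R(1-q_i)$ and $H_i^-=Rq_i$ are nondecreasing. For small $\delta>0$ put
\[
f_i(w)=\tanh(w)\,H_i^{\sgn w}(\delta\log|w|),\qquad f_i(0)=0.
\]
These functions are smooth, with $f_i'>0$ and $f_{i+N}(w)=\eps f_i(\eps w)$. They satisfy~\eqref{eq:K} with $K$ independent of $\delta$. The map $Q_i(z)=p_i+\eps_if_i(\eps_iz/|\beta_i|)$ is an increasing diffeomorphism onto $(0,1)$ that approaches its limits exponentially. So a primitive $h_i$ of $Q_i^{-1}$ extends continuously to $[0,1]$. It is a regularizer, and it yields $f_i$ through~\eqref{eq:change}.

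\emph{Step 2: locating the orbits.} Assign to a wave the number $r=\delta\log T$. We claim that
\begin{equation}\label{eq:uniform}
\sup_{\text{waves}}\big|\kappa-U(\gamma(r))\big|\to0\qquad\text{as }\delta\to0.
\end{equation}
If $r\le1/2$ and $\delta$ is small, then $|w_i|\le e^{1/\delta}$ by~\eqref{eq:apriori}. On that range $f_i$ agrees with the odd function $\frac12\tanh(w)R(\delta\log|w|)$, so Lemma~\ref{lem:odd} gives $\kappa=N/2=U(\gamma(r))$. Otherwise, consider any sequence with $\delta\to0$ and $r\to r_*\in[1/2,\infty]$. Then $T\to\infty$, and for $y\ne0$,
\[
F_i(r,y):=f_i(e^{r/\delta}y)=\tanh(e^{r/\delta}y)\,H_i^{\sgn y}(r+\delta\log|y|)\to R(r_*)\big(\one_{y>0}-q_i(r_*)\big).
\]
Lemma~\ref{lem:relay} gives $\kappa\to U(\gamma(r_*))$. This proves~\eqref{eq:uniform}.

As $A$ runs over $(0,\infty)$, $r$ moves continuously from values below $1/2$ to $\infty$. Fix small disjoint closed neighborhoods of the $r_j$. For small $\delta$, \eqref{eq:uniform} shows that every periodic orbit of ordinary level has $r$ in one of them, with the corresponding level $U(\gamma(r_j))$. By the intermediate value theorem each neighborhood contains at least one such orbit. Since $A\asymp e^{r/\delta}$ there, the amplitudes are ordered as the neighborhoods are.

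\emph{Step 3: each neighborhood contains only one orbit.} Suppose instead that, along a sequence $\delta\to0$, the neighborhood of $r_j$ contains two distinct periodic orbits. Their parameters $r,\tilde r$ tend to $r_j$ by~\eqref{eq:uniform}. Their rescalings $v,\tilde v$ converge to the same limit $v^*$ of Lemma~\ref{lem:relay}. In the limits below, $R$, $q_i$ and their derivatives are evaluated at $r_j$. Put
\[
\Delta=|r-\tilde r|+\max_i\|v_i-\tilde v_i\|_\infty>0,\qquad d_i=\frac{v_i-\tilde v_i}{\Delta},\qquad \rho=\frac{r-\tilde r}{\Delta}.
\]
Since $\dot v_{i+1}=F_i(r,v_i)$, and likewise for $\tilde v$, we have
\begin{equation}\label{eq:diff}
\dot d_{i+1}=c_id_i+\rho g_i,
\end{equation}
where
\[
c_i=\int_0^1\partial_yF_i\big(r,\tilde v_i+\lambda(v_i-\tilde v_i)\big)\,d\lambda>0,\qquad
g_i=\int_0^1\partial_rF_i\big(\tilde r+\lambda(r-\tilde r),\tilde v_i\big)\,d\lambda .
\]

We compute the limits of these coefficients. Away from $a_i^*$ and $b_i^*$, direct differentiation gives, uniformly,
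\[
c_i\to0,\qquad g_i\to g_i^*:=R'\,(\one_{v_i^*>0}-q_i)-Rq_i'.
\]
The points $a_i^*,b_i^*$ are not zeros of $v_{i-1}^*$. So the derivatives of $v_i$ and $\tilde v_i$ converge uniformly to $R(1-q_{i-1})$ near $a_i^*$, and to $-Rq_{i-1}$ near $b_i^*$. Near these points we can therefore use the second argument $y$ of $F_i$ as the variable of integration. The limit of $F_i$ jumps by $R$ at $y=0$. Hence the integral of $c_i$ over a small fixed neighborhood of $a_i^*$ tends to $1/(1-q_{i-1})$, and over one of $b_i^*$ it tends to $1/q_{i-1}$.

The derivative $\partial_rF_i$ is the sum of a bounded term and of $\delta^{-1}Y\cosh^{-2}(Y)H_i^{\pm}$, where $Y=e^{r/\delta}y$. Since $r,\tilde r>1$, the same substitution bounds the $L^1$ norm of the second term by $O(\delta^{-1}e^{-1/\delta})$. Thus $g_i\to g_i^*$ in $L^1$.

By~\eqref{eq:diff} for the preceding index, $d_i$ is uniformly Lipschitz near $a_i^*$ and $b_i^*$. Pass to a subsequence along which $\rho\to\rho_*$ and
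\[
-\frac{d_i(a_i^*)}{\dot v_i^*(a_i^*)}\to\xi_i,\qquad -\frac{d_i(b_i^*)}{\dot v_i^*(b_i^*)}\to\zeta_i .
\]
Then $c_id_i$ converges weakly to point masses $-R\xi_i$ at $a_i^*$ and $R\zeta_i$ at $b_i^*$. Integrate~\eqref{eq:diff} over a period, and then over $[a_{i+1}^*,b_{i+1}^*]$. By~\eqref{eq:relay}, the term containing $R'$ integrates to zero both times. We obtain
\[
\zeta_i-\xi_i=\rho_*q_i',\qquad q_i\zeta_{i+1}+(1-q_i)\xi_{i+1}=\zeta_i-\rho_*q_i'q_{i+1}.
\]
These equations give
\begin{equation}\label{eq:shifts}
\xi_{i+1}-\xi_i=\rho_*(q_i-q_iq_{i+1})',\qquad \zeta_{i+1}-\zeta_i=\rho_*(q_{i+1}-q_iq_{i+1})'.
\end{equation}

Both waves are periodic orbits, so $d_N=\eps d_0$ and $v_N^*=\eps v_0^*$. Hence $\xi_N+\zeta_N=\xi_0+\zeta_0$. Summing~\eqref{eq:shifts} now gives $\rho_*\,(U\circ\gamma)'(r_j)=0$, so $\rho_*=0$. All the $\xi_i$ and $\zeta_i$ are therefore equal. They vanish, because $v_0(0)=\tilde v_0(0)=0$ gives $\xi_0=0$. By~\eqref{eq:diff}, $\|\dot d_i\|_{L^1}\to0$ for every $i$. Since also $d_i(a_i^*)\to0$, we get $\|d_i\|_\infty\to0$. This contradicts $|\rho|+\max_i\|d_i\|_\infty=1$.
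\end{proof}

\begin{corollary}\label{cor:sharp}
Fix an undominated binary cyclic game.
\begin{enumerate}
\item[(a)] There are regularizers with exactly one periodic orbit at each admissible level strictly between $N/2$ and $\mu$, and none at any other ordinary level. Hence, if neither $N/2$ nor $\mu$ is admissible, the least number of periodic orbits over all regularizers equals the number of admissible integers between $N/2$ and $\mu$.
\item[(b)] For every admissible $k\in[2,N-2]$ and every $n$, there are regularizers with at least $n$ periodic orbits of level $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $\gamma_i(r)=\frac12+\lambda(r)(p_i-\frac12)$, where $\lambda$ rises smoothly from $0$ to $1$ with $\lambda'>0$ on $(1,2)$. By~\eqref{eq:U}, $U\circ\gamma=N/2+\lambda^2(\mu-N/2)$. Apply Theorem~\ref{thm:design}, and Theorem~\ref{thm:main} for the lower bound.

For (b), there are pure profiles with $k-2$ and with $k+2$ dissatisfied players. Let $\gamma$ travel $n$ times between small neighborhoods of the two. The proof of~\eqref{eq:uniform} did not use the condition on the derivative of $U\circ\gamma$. So for small $\delta$ the function $\kappa$ takes the value $k$ at least $n$ times.
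\end{proof}

\section{Examples}\label{sec:examples}

We apply the results to the replicator dynamics, starting with the two cyclic examples of~\cite{CP}.

\subsection{Four players who alternately match and mismatch}

Here $N=4$, $\eps=1$ and $p_i=1/2$. The $f_i$ are odd, so $\kappa\equiv2$ by Lemma~\ref{lem:odd}, and there is exactly one periodic orbit of each amplitude. The invariant plane of periodic orbits found in~\cite{CP} therefore contains all periodic orbits. After any small perturbation of the payoffs with $\mu\ne2$, at most finitely many remain, by Theorem~\ref{thm:finite}.

\subsection{Asymmetric pennies}

In this game~\cite{KLPT,CP} each player has the payoff matrix
$\left[\begin{smallmatrix}0&1\\ m&0\end{smallmatrix}\right]$, where $m>0$ is the parameter called $p$ in~\cite{CP}. Thus $s_i=-1$, $p_i=1/(1+m)$ and $\mu=N-2Nm/(1+m)^2$. The admissible integers have the form $N-2j$. Every FoReL dynamics has a periodic orbit of level $N-2j$ for each integer $j$ with
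\[
\frac{Nm}{(1+m)^2}<j<\frac N4 .
\]
For large $m$ this gives $\lceil N/4\rceil-1$ periodic orbits.

The case simulated in~\cite{CP} is $N=5$, $m=3$, where the trajectories were seen to approach the boundary. Here the condition reads $15/16<j<5/4$, and $\mu=25/8$. So the replicator dynamics of that game has an interior limit cycle of level $3$. The same holds for every sufficiently close binary cyclic game, symmetric or not. By Remark~\ref{rem:saddle}, this is consistent with the simulations.

\subsection{Random cyclic games}

Draw all payoff entries independently from the standard normal distribution, and condition on the game being undominated. The two payoff differences of player $i$ then form a rotation-invariant vector conditioned to have entries of opposite signs. Hence the $s_i$ are independent fair signs. Independently of them, the numbers $2p_i-1$ are independent copies of $\tan\psi$, with $\psi$ uniform on $(-\pi/4,\pi/4)$. Their variance is $\sigma^2=4/\pi-1$.

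Apply the central limit theorem to~\eqref{eq:U}, conditionally on $p$. It shows that $(\mu-N/2)/\sqrt N$ converges in distribution to $\sigma^2Z/2$, where $Z$ is standard normal. Let $X_N$ be the number of admissible integers strictly between $N/2$ and $\mu$. Then $X_N=|\mu-N/2|/2+O(1)$, so
\[
\frac{X_N}{\sqrt N}\longrightarrow\Big(\frac1\pi-\frac14\Big)|Z|\qquad\text{in distribution.}
\]
Almost surely $\mu$ is not an integer, and so the replicator dynamics has finitely many periodic orbits and at least $X_N$ of them. In particular, with probability tending to one, no choice of regularizers eliminates interior cycling.

\section{Conclusions}

The periodic orbits allowed by the Poincar\'e--Bendixson theorem for binary cyclic games occur on open sets of payoffs, and they are typical of large undominated games. The unavoidable ones are found by comparing the expected number of dissatisfied players under uniform play and under the mixed Nash equilibrium.

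Two questions remain. We have not decided when the levels $k=N/2$ and $k=\mu$ can be avoided. The second case is nongeneric, while the first arises for even $N$ and one of the two parities. We also do not know the exact number of limit cycles of the replicator dynamics itself. For the asymmetric pennies game with $m\ne1$, our lower bound would be exact if its function $\kappa$ were shown to be strictly monotone.

\end{document}
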